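# The Interference Channel with Entangled Transmitters Can Require Unboundedly Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many different measurements two entangled transmitters need in order to reach the capacity of a classical interference channel with finite alphabets. We construct a channel with very strong interference and determine its capacity region with entangled transmitters. Encoders that measure a fresh state for every $b$ channel uses stay bounded away from the sum capacity if one transmitter has only $N$ measurements. This holds for all fixed $b$ and $N$, regardless of the dimension, the number of outcomes and the classical processing within a block. As a consequence, the Han–Kobayashi region with entangled transmitters has no cardinality bound on its auxiliary variables, contrary to the expectation of Hawellek, Mohan, Aghaee and Deppe. We also show that, for every finite-alphabet channel, auxiliary alphabets of size $N$ approximate this region to within $O(1/N)$.

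## I. Introduction

Entanglement between transmitters can raise the rates of a network whose inputs, outputs and messages are all classical. Quek and Shor [1] studied this effect for the interference channel (IC), and Leditzky et al. [2] obtained it for multiple access channels (MACs) built from non-local games. General coding theorems were given by Pereg, Deppe and Boche [3] for the MAC and by Hawellek, Mohan, Aghaee and Deppe [4] for the IC. In both schemes, a code symbol selects a measurement, and the outcome is the channel input.

A non-local game has a fixed list of questions, and a player needs one measurement per question. A channel fixes only the possible outcomes, and leaves the list of measurements to the code designer. This leads us to ask whether a finite list always suffices when the channel alphabets are finite.

For the MAC, the auxiliary alphabets of the inner bound, and hence the number of measurements, can be bounded [3, Lemma 2]. For the IC, Hawellek et al. observed that the usual reduction becomes circular, but expected finite bounds to exist [4, Remark 2]. Bounding the number of measurements is a weaker demand, since one measurement with many outcomes can serve any number of code symbols.

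Several related resources are known to be unbounded. Unbounded entanglement can be necessary in games [5], for a fixed finite correlation [6], and for a MAC [2]. These examples use finitely many measurements. Tendick [7] showed that for every $N$ some Bell experiment requires $N$ incompatible measurements, but the experiment grows with $N$. Dimension bounds for quantum auxiliary systems were studied in [8], and a cardinality bound for squashed entanglement was recently ruled out [9]. A recent formula for the classical broadcast channel also needs unbounded auxiliary alphabets [10].

In this paper, we give one fixed IC on which no finite list of measurements suffices at any fixed block length. Its interference is very strong, so its classical capacity formula has no auxiliary variable apart from time sharing. The proof shows that optimality forces an infinite geometric sequence of eigenvalues. A forced geometric sequence is also the mechanism of Coladangelo and Stark [6]. There it consists of Schmidt coefficients, whereas here it consists of probabilities with which a transmitter selects its measurements.

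Section II contains the definitions, and Section III recalls the known rate regions. The results are stated in Section IV, and the channel is constructed in Section V. Sections VI to VIII give the proofs, and Section IX concludes.

## II. Definitions

### A. Basic Definitions

Logarithms are to base 2, and all classical alphabets are finite. A POVM is a finite family of positive operators that sum to $\mathbb 1$. We consider a discrete memoryless IC $P_{Y_1,Y_2|X_1,X_2}$.

In a code with entangled transmitters, transmitter $k$ measures its share $E_k$ of a state with a POVM that depends on its uniform message $M_k$. It sends the outcome $X_k^n$, and receiver $k$ estimates $M_k$ from $Y_k^n$. The closure of the set of rate pairs achievable with vanishing average error is denoted by $\mathcal C_{\rm ET}$ [4].

### B. Strategies with Finitely Many Measurements

*Definition 1.* A *strategy of length $b$* consists of a state $\varphi_{E_1E_2}$ of any dimension, independent random variables $V_1,V_2$ called *settings*, and POVMs $L_k(\cdot|v_k)$ on $E_k$ with outcomes in $\mathcal X_k^b$. The outcomes are sent through $b$ channel uses. We put

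$$J_1=\tfrac1b I(V_1;Y_1^b|V_2),\qquad J_2=\tfrac1b I(V_2;Y_2^b|V_1).$$

By no-signalling, $V_1$ is independent of $(V_2,X_2^b)$, and $V_2$ is independent of $(V_1,X_1^b)$.

*Definition 2.* Transmitter $k$ *uses at most $N$ measurements* if there are POVMs $\Lambda_1,\dots,\Lambda_N$ on $E_k$, with any finite numbers of outcomes, such that

$$L_k(x^b|v)=\sum_a P(x^b|a,v)\,\Lambda_{\mu(v)}(a)$$

for some map $\mu$ and some conditional distribution $P$.

This is measurement simulability [11] with a deterministic choice of measurement. It does not restrict the number of settings.

*Definition 3.* A *$(b,N)$-code* divides the transmission into blocks of length $b$. In each block it applies a strategy with $V_k=M_k$ to a fresh state, and at least one transmitter uses at most $N$ measurements. The strategy may depend on the block and on a shared random seed that is independent of the messages.

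The seed allows measurements to be chosen at random. Classical codes are $(1,1)$-codes. The codes constructed in [4] for a fixed distribution are $(1,N)$-codes for some $N$.

## III. Known Rate Regions

### A. Very Strong Interference

An IC has *very strong interference* if

$$I(X_1;Y_1|X_2)\le I(X_1;Y_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1)$$

for all independent inputs. Its classical capacity region is then the closed convex hull of the rectangles $R_1\le I(X_1;Y_1|X_2)$, $R_2\le I(X_2;Y_2|X_1)$ [12], [13].

### B. Han–Kobayashi Inner Bound with Entangled Transmitters

Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent given a time-sharing variable $V_0$. Let $X_k$ be the outcome of a POVM $L_k(\cdot|v_0,u_k,v_k)$ on a shared state. Consider the inequalities

$$
\begin{aligned}
R_1&<I(U_1V_1;Y_1|V_0U_2),\\
R_2&<I(U_2V_2;Y_2|V_0U_1),\\
R_1+R_2&<I(V_1;Y_1|V_0U_1U_2)+I(U_1U_2V_2;Y_2|V_0),\\
R_1+R_2&<I(V_1U_2;Y_1|V_0U_1)+I(U_1V_2;Y_2|V_0U_2),\\
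R_1+R_2&<I(U_1V_1U_2;Y_1|V_0)+I(V_2;Y_2|V_0U_1U_2),\\
2R_1+R_2&<I(U_1V_1U_2;Y_1|V_0)+I(V_1;Y_1|V_0U_1U_2)+I(U_1V_2;Y_2|V_0U_2),\\
R_1+2R_2&<I(V_1U_2;Y_1|V_0U_1)+I(U_1U_2V_2;Y_2|V_0)+I(V_2;Y_2|V_0U_1U_2).
\end{aligned}\tag{1}
$$

Let $\mathcal R_{\rm ET\text{-}HK}$ be the set of non-negative pairs that satisfy (1) for some choice of distribution, state and POVMs.

**Lemma 1** ([4, Theorem 3]). $\mathcal R_{\rm ET\text{-}HK}\subseteq\mathcal C_{\rm ET}$.

## IV. Main Results

### A. Number of Measurements

Section V defines an IC $P^\star$ with very strong interference and $|\mathcal X_1|=|\mathcal X_2|=384$. Let

$$C=\tfrac12\log160\approx3.66 .$$

**Theorem 2.** For $P^\star$, both $\mathcal C_{\rm ET}$ and the closure of $\mathcal R_{\rm ET\text{-}HK}$ equal $[0,C]^2$. For every integer $L\ge1$, all pairs with $R_1,R_2<C-4^{-L}$ are achievable with one finite-dimensional strategy of length 1 that has $8L+80$ settings per transmitter.

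Thus $O(\log(1/\varepsilon))$ settings bring both rates within $\varepsilon$ of $C$. Our main result is that the number of measurements must tend to infinity as $\varepsilon\to0$.

**Theorem 3.** For all $b,N\ge1$ there is a $\delta(b,N)>0$ with the following property. Every strategy of length $b$ for $P^\star$ in which at least one transmitter uses at most $N$ measurements satisfies

$$J_1+J_2\le 2C-\delta(b,N).$$

Consequently, every rate pair achievable with $(b,N)$-codes satisfies $R_1+R_2\le2C-\delta(b,N)$.

*Remark 1.* The gap is uniform over all states, dimensions, numbers of outcomes and numbers of settings, and the other transmitter is unrestricted. It is obtained by compactness, so we have no explicit value for it.

### B. Cardinality Bounds

**Theorem 4.**

(a) For $P^\star$, every pair that satisfies (1) with $\min\{|\mathcal U_1|,|\mathcal U_2|\}\le N$ obeys

$$R_1+R_2\le 2C-\delta(1,N|\mathcal Y_1|),$$

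whatever the sizes of $\mathcal V_0,\mathcal V_1,\mathcal V_2$. Hence every finite bound on $|\mathcal U_1|$ or $|\mathcal U_2|$ strictly reduces the closure of $\mathcal R_{\rm ET\text{-}HK}$.

(b) For an arbitrary IC, let $K=\max_k|\mathcal Y_k|$ and $\eta=\log\big(1+\frac{K-1}{N}\big)$. If $(R_1,R_2)\in\mathcal R_{\rm ET\text{-}HK}$ and $R_1,R_2\ge\eta$, then $(R_1-\eta,R_2-\eta)$ satisfies (1) for a choice with $|\mathcal U_k|,|\mathcal V_k|\le N$ for $k=1,2$.

## V. Channel Example

### A. Three Magic Squares

We use three disjoint copies, numbered $j=0,1,2$, of the $3\times3$ square of Mermin and Peres [14], [15]. A *line* is a row or column of one square. An *answer* on a line assigns signs $\pm1$ to its cells, with product $+1$ for a row and $-1$ for a column. Each line has four answers.

Table I shows the standard observables. They are real symmetric matrices, they commute along each line, and they have the required products. The answer $(+,+,+)$ on row 3 corresponds to the vector $|00\rangle$.

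**Table I.** Observables for one square.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| row 1 | $\mathsf X\otimes\mathbb 1$ | $\mathsf X\otimes\mathsf X$ | $\mathbb 1\otimes\mathsf X$ |
| row 2 | $-\mathsf X\otimes\mathsf Z$ | $\mathsf Y\otimes\mathsf Y$ | $-\mathsf Z\otimes\mathsf X$ |
| row 3 | $\mathbb 1\otimes\mathsf Z$ | $\mathsf Z\otimes\mathsf Z$ | $\mathsf Z\otimes\mathbb 1$ |

There are 20 *questions*. Each of the 18 lines is a *test question*, which must be answered on that line. The two *open questions* $*_1$ and $*_2$ may be answered on any row of square 1 and square 2, respectively.

### B. Channel Model

An input is a tuple $x=(q,\lambda,e,\beta)$. Here $q$ is a question, $\lambda$ is a line allowed for $q$, $e$ is an answer on $\lambda$, and $\beta\in\mathbb Z_4$. This gives $(18+6)\cdot4\cdot4=384$ inputs. The *header* of $x$ is $h(x)=(q,\beta)$, which takes 80 values. The *label* of $x$ is $\ell(x)=(q,\lambda)$. Two inputs are *consistent* if their answers agree on all cells that their lines share.

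Let $\ell_0$ be the label of the test question "row 3 of square 0". Put

$$\ell_1=(*_1,\text{row }1),\quad \ell_2=(*_1,\text{row }3),\quad \ell_3=(*_2,\text{row }1),\quad \ell_4=(*_2,\text{row }3),$$

and $\ell_{t+4}=\ell_t$ for $t\ge1$. For odd $t$, let $\mathcal T_t$ be the set of inputs with label $\ell_t$. For even $t$, let $\mathcal T_t$ be the set of inputs with label $\ell_t$ and answer $(+,+,+)$. Define

$$f_t(x)=\mathbf 1\{\ell(x)=\ell_t\}-2\cdot\mathbf 1\{\ell(x)=\ell_{t+1}\}.$$

The sets $\mathcal T_0,\dots,\mathcal T_4$ are disjoint. We set $f(x,\tilde x)=f_t(x)$ if $\tilde x\in\mathcal T_t$, and $f(x,\tilde x)=0$ if $\tilde x$ lies in none of them. For $f\in\{-2,0,1\}$, define the four-element set

$$S(f,\beta)=\{(+,\beta+i):0\le i<2+f\}\cup\{(-,\beta+i):0\le i<2-f\}\subset\{+,-\}\times\mathbb Z_4 .$$

The channel $W(z|x,\tilde x)$ does one of the following, each with probability $\frac12$.

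1. It outputs $h(x)$ if $x$ and $\tilde x$ are consistent, and a uniformly random header otherwise.
2. It outputs a uniformly random element of $S(f(x,\tilde x),\beta)$, where $\beta$ is taken from $x$.

The first branch follows the game channels of [2], [4]. The second rewards strategies in which $f$ is predictable from the setting and has mean zero.

The IC $P^\star$ is given by

$$Y_1=(X_2,Z_1),\quad Z_1\sim W(\cdot|X_1,X_2),\qquad Y_2=(X_1,Z_2),\quad Z_2\sim W(\cdot|X_2,X_1),$$

with $Z_1,Z_2$ independent given the inputs. Its interference is very strong, since $I(X_1;Y_2)=H(X_1)$ and $I(X_2;Y_1)=H(X_2)$.

Let $\pi$ be the distribution with mass $\frac1{160}$ on each header and $\frac1{16}$ on each element of $\{+,-\}\times\mathbb Z_4$.

**Lemma 5.** For a strategy of length $b$, let $O=(V_2,X_2^b)$, and let $\nu$ be the expected number of positions with inconsistent inputs. Then

$$b(C-J_1)=\tfrac{\nu}{2}\log80+I(X_1^b;Z_1^b|V_1,O)+\mathbb E\,D\big(P_{Z_1^b|O}\,\big\|\,\pi^{\otimes b}\big).\tag{2}$$

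The same holds with the users exchanged.

*Proof.* The divergence $D(W(\cdot|x,\tilde x)\|\pi)$ equals $C$ for consistent inputs and $C-\frac12\log80$ otherwise. Since $O$ contains $X_2^b$, it follows that

$$bC-\tfrac\nu2\log80=I(V_1,X_1^b;Z_1^b|O)+\mathbb E\,D\big(P_{Z_1^b|O}\,\big\|\,\pi^{\otimes b}\big).$$

As $V_1$ is independent of $O$, we have $I(V_1;Z_1^b|O)=bJ_1$. The chain rule gives (2). ∎

## VI. Proof of Theorem 2 (Capacity Region)

*1) Converse.* A code of length $n$ is a strategy of length $n$ with $V_k=M_k$. Lemma 5 gives $J_k\le C$, so Fano's inequality gives $R_k\le C$.

*2) Shared State.* Let $\Omega$ be the vertex set of four disjoint complete ternary trees of height $L$, with the leaves at height 0. The number of vertices at each height is divisible by 4. For $0\le i<L$, a *tile of level $i$* is a vertex of height $i+1$ together with its three children. Let $\Pi_i$ be the projection of $\mathbb C^\Omega$ onto the vertices of heights $i$ and $i+1$.

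For each square we partition $\Omega$ into sets of four vertices and mark one vertex in each set.

- For square 1, we take the tiles of even level and mark the parents.
- For square 2, we take the tiles of odd level and mark the parents.
- For square 0, we take any partition in which all marked vertices are leaves. One exists because more than a quarter of the vertices are leaves.

For squares 1 and 2, the uncovered vertices make up entire height classes. We group and mark them arbitrarily.

Identify the span of each set with $\mathbb C^2\otimes\mathbb C^2$, sending the vertices to the standard basis and the marked vertex to $|00\rangle$. The observables of square $j$ act as in Table I on every set of partition $j$. Put $j(i)=1$ for even $i$ and $j(i)=2$ for odd $i$. Then $\Pi_i$ commutes with the observables of square $j(i)$.

The transmitters share $|\Omega|^{-1/2}\sum_{\omega\in\Omega}|\omega\rangle|\omega\rangle$. Two real projections $Q_1,Q_2$ then occur together with probability $\operatorname{Tr}(Q_1Q_2)/|\Omega|$.

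*3) Settings.* Both transmitters use the same list. Let

$$\alpha_t=2^{-t}/20.$$

A setting consists of a uniform $\beta\in\mathbb Z_4$, which is copied to the input, and an independent *mode*.

- Each test question is a mode of probability $\frac1{20}$, in which the transmitter measures that line. We call the one with label $\ell_0$ mode $0$.
- For $1\le t\le2L$, mode $t$ has probability $\alpha_t$. Let $i=\lfloor(t-1)/2\rfloor$. The question is $*_{j(i)}$, and the transmitter first measures $\{\Pi_i,\mathbb 1-\Pi_i\}$. On outcome $\Pi_i$, it measures row 1 of square $j(i)$ if $t$ is odd and row 3 if $t$ is even, which gives the label $\ell_t$. On the other outcome, it measures row 2.
- Two idle modes answer $*_1$ and $*_2$ by measuring row 2. Their probabilities are chosen so that each open question has total probability $\frac1{20}$.

There are $4(2L+20)$ settings.

*4) Analysis.* We evaluate (2) with $b=1$. Inconsistent outcomes lie in opposite eigenspaces of the observable of some cell, so $\nu=0$. The header of $X_1$ is a uniform function of $V_1$ and is therefore independent of $O$.

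Suppose that $X_2$ lies in one of the sets $\mathcal T_0,\dots,\mathcal T_4$. Then transmitter 2 is in some mode $t\in\{0,\dots,2L\}$ with $X_2\in\mathcal T_t$. Its projection is supported on the heights in

$$H_t=\{t/2\}\quad(t\text{ even}),\qquad H_t=\{(t-1)/2,(t+1)/2\}\quad(t\text{ odd}).$$

A mode $s\ge1$ of transmitter 1 produces the label $\ell_s$ exactly on the heights in

$$I_s=\{\lfloor (s-1)/2\rfloor,\ \lfloor (s+1)/2\rfloor\}.$$

We have $H_t\subseteq I_{t+1}$, and $H_t\subseteq I_t$ if $t\ge1$. Moreover, $I_s\cap I_{s'}=\emptyset$ for distinct $s\equiv s'\pmod 4$. Hence $f(X_1,X_2)$ equals $1$ if transmitter 1 is in mode $t$, equals $-2$ if it is in mode $t+1$, and equals $0$ otherwise. For all other values of $X_2$, we have $f=0$.

Thus $(V_1,O)$ determines both $h(X_1)$ and $f(X_1,X_2)$, and the second term of (2) vanishes. Since $\alpha_t=2\alpha_{t+1}$, we have $\mathbb E[f|O]=0$ unless transmitter 2 is in mode $2L$. Given $O$, the shift $\beta$ of transmitter 1 is uniform and independent of $f$, so

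$$\Pr\big(Z_1=(\pm,i)\,\big|\,O\big)=\frac{2\pm\mathbb E[f|O]}{32}.$$

Therefore $P_{Z_1|O}=\pi$ outside an event of probability at most $\alpha_{2L}$. On that event the divergence is at most $\frac12$. By symmetry, $J_1=J_2\ge C-4^{-L}$.

Finally, take $U_k$ in (1) to be the setting, and let $V_0,V_1,V_2$ be constant. Each receiver sees the header of the other transmitter, so $I(U_2;Y_1)$ and $I(U_1;Y_2)$ are at least $\log80>C$. The last five inequalities of (1) then follow from the first two, which read $R_k<J_k$. Lemma 1 and the limit $L\to\infty$ complete the proof. ∎

## VII. Proof of Theorem 3 (Number of Measurements)

Fix $b$ and $N$, and suppose that the first claim fails. By symmetry, there is then a sequence of strategies of length $b$ with $J_1,J_2\to C$ in which transmitter 1 uses at most $N$ measurements. All limits below refer to this sequence, whose index we suppress.

We purify the state to a vector $\psi$. We write $X_1,X_2,Z_1$ for the first letters of the block and keep $O=(V_2,X_2^b)$.

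### 1) Consequences of Optimality

The following statements hold, as do their versions with the users exchanged.

- **(A)** The probability that $X_1$ and $X_2$ are inconsistent tends to 0.
- **(B)** The pair $(h(X_1),f(X_1,X_2))$ can be guessed from $(V_1,O)$ with error probability tending to 0.
- **(C)** In mean square, $\mathbb E[f(X_1,X_2)|O]\to0$ and $\Pr(h(X_1)=h|O)\to\frac1{80}$ for each header $h$.

Indeed, all three terms of (2) tend to 0, and each dominates the corresponding term for the first letter. This gives (A). Pinsker's inequality, (A) and the definition of $W$ give (C).

For (B), consider a distribution $r$ on $\mathcal X_1$ and a letter $x_2$. Let $\Phi(r,x_2)$ be the $r$-probability of inconsistency with $x_2$ plus the mutual information of $W(\cdot|\cdot,x_2)$ under $r$. If $\Phi=0$, all inputs in the support of $r$ are consistent with $x_2$ and have the same output distribution. They then have the same $h$ and $f$, so the optimal guessing error is 0.

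Both $\Phi$ and this error are continuous on a compact set. The error is therefore uniformly small where $\Phi$ is small. Taking $r=P_{X_1|V_1,O}$, we have $\mathbb E\,\Phi\to0$, and (B) follows.

### 2) Grouping the Settings

Let $\hat h(v_1,v_2,x_2^b)$ be the guess of the header in (B). Choose a value $v_2^\ast$ for which its conditional error probability is at most the average. Define the *group* of $V_1$ as

$$\Gamma=\big(\mu(V_1),\ \hat h(V_1,v_2^\ast,\cdot)\big).$$

The second entry is a function from $\mathcal X_2^b$ to the headers. Hence $\Gamma$ takes values in a finite set $\mathcal G$ that depends only on $b$ and $N$.

Let $V_1'$ be a conditionally independent copy of $V_1$ given $\Gamma$. Both settings use the same measurement. Transmitter 1 can perform it once and process the outcome for each of the two settings, obtaining first letters $X_1$ and $X_1'$. The triples $(V_1,X_1,O)$ and $(V_1',X_1',O)$ have the same distribution. Also, $V_1'$ is independent of $(V_1,X_1,O)$ given $\Gamma$.

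Given $V_2=v_2^\ast$, both headers agree with the same guess with probability tending to 1. The distribution of $(X_1,X_1')$ does not depend on $V_2$, so

$$\Pr\big(h(X_1)\ne h(X_1')\big)\to0.\tag{3}$$

For a value $o$ of $O$, let

$$\sigma(o)=\big\{\gamma\in\mathcal G:\ \Pr(\ell(X_1)=\ell_1\mid\Gamma=\gamma,O=o)>\tfrac12\big\},$$

with an arbitrary choice on null events. For $\sigma\subseteq\mathcal G$, write $p_\sigma=\Pr(\Gamma\in\sigma)$.

Let $F(x_1,x_1')$ be the POVM on $E_1$ that produces $(X_1,X_1')$, averaged over the settings. Let $G(x_2,\sigma)$ be the averaged POVM on $E_2$ that produces $(X_2,\sigma(O))$. Their outcome sets are fixed along the sequence.

We denote their first marginals by $F(x_1)$ and $G(x_2)$. For a real function $g$, put $F[g]=\sum_x g(x)F(x)$. For a set of inputs, a header or a label, $F[\cdot]$ refers to its indicator function. The same notation applies to $G$.

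### 3) An Operator Estimate

For $o=(v_2,x_2^b)$, put $\xi_o=\big(p(v_2)L_2(x_2^b|v_2)\big)^{1/2}\psi$, so that $\|\xi_o\|^2=\Pr(o)$. We claim that, for every real function $g$ and every real number $s$,

$$\|(F[g]-s)\xi_o\|^2\le2\Pr(o)\Big(\mathbb E\big[\operatorname{Var}(g(X_1)|V_1,O)\,\big|\,o\big]+\big(\mathbb E[g(X_1)|o]-s\big)^2\Big).\tag{4}$$

Let $L_1(x|v)$ be the POVM of the first letter, and let $m_v=\mathbb E[g(X_1)|v,o]$. Kadison's inequality states that $(\sum_x c_xL_x)^2\le\sum_x c_x^2L_x$ for a POVM and real $c_x$. It gives

$$\Big\|\Big(\sum_x g(x)L_1(x|v)-m_v\Big)\xi_o\Big\|^2\le\Pr(o)\operatorname{Var}(g(X_1)|v,o).$$

Since $V_1$ is independent of $O$, we have $\sum_vp(v)m_v=\mathbb E[g(X_1)|o]$. Averaging over $v$ and using convexity and the triangle inequality proves (4).

Take $g$ to be the indicator of a header $h$, set $s=\frac1{80}$, and sum over all $o$. Next take $g=f_t$ and $s=0$, and sum over those $o$ with $x_2\in\mathcal T_t$. By (B) and (C),

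$$\big\|(F[h]-\tfrac1{80})\psi\big\|\to0,\qquad\big\langle\psi,F[f_t]^2\,G[\mathcal T_t]\psi\big\rangle\to0.\tag{5}$$

The same argument for the other user gives (5) with $F$ and $G$ exchanged.

### 4) Passing to the Limit

We use the standard compactness of commuting-operator models; see [16]. Each strategy defines a state on the universal C\*-algebra of two commuting POVMs with the outcome sets of $F$ and $G$. This algebra is separable. We may therefore pass to a subsequence along which the states converge weak-\* and all $p_\sigma$ converge, say to $\bar p_\sigma$.

The GNS construction for the limit gives commuting POVMs and a unit vector, again written $F,G,\psi$. By (A), (3) and (5),

$$F(x_1,x_1')G(x_2)\psi=0\quad\text{if $x_1$ or $x_1'$ is inconsistent with $x_2$},\tag{6}$$

$$F(x_1,x_1')\psi=0\quad\text{if }h(x_1)\ne h(x_1'),\tag{7}$$

$$F[h]\psi=G[h]\psi=\tfrac1{80}\psi,\tag{8}$$

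$$F[f_t]\,G[\mathcal T_t]\psi=G[f_t]\,F[\mathcal T_t]\psi=0.\tag{9}$$

Let $\mathfrak A$ be the von Neumann algebra generated by $F$. Let $Q_1\in\mathfrak A$ be the projection onto the closure of $\mathfrak A'\psi$, where $\mathfrak A'$ is the commutant. Define $Q_2$ from $G$ in the same way.

We replace the POVMs by $Q_1FQ_1$ and $Q_2GQ_2$, restricted to the range of $Q_1Q_2$. They are again commuting POVMs. Since $Q_k\psi=\psi$, each vector $F(x_1,x_1')G(x_2,\sigma)\psi$ is merely multiplied by $Q_1Q_2$. All linear relations among these vectors are thus preserved, including (6)–(9), and so are all outcome probabilities. We gain the following property.

- **(S)** A polynomial in the operators of one transmitter that annihilates $\psi$ is zero.

Indeed, an element of $Q_1\mathfrak AQ_1$ that annihilates $\psi$ also annihilates $\mathfrak A'\psi$, and hence vanishes.

### 5) The Magic Square Relations

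This step adapts the usual analysis of perfect strategies [17]. By (8) and (S), the operators $20F(x)$, with $x$ ranging over the inputs with a fixed question, form a POVM. The same holds for $G$.

For a cell $c$ on a line $\lambda$, let $A_c^\lambda=20\sum_x e_c(x)F(x)$. The sum runs over the inputs with test question $\lambda$, and $e_c(x)$ is the sign that $x$ assigns to $c$. Define $B_c^\lambda$ from $G$ in the same way. If $x_1$ or $x_1'$ assigns the sign $\epsilon$ to $c$, then (6) gives

$$F(x_1,x_1')(B_c^\lambda-\epsilon)\psi=0.\tag{10}$$

Sum this over all $x_1'$ and all $x_1$ with a fixed test question $\lambda'\ni c$, taking $\epsilon=e_c(x_1)$. The result is $B_c^\lambda\psi=A_c^{\lambda'}\psi$. By (S), these operators do not depend on the line, and we write

$$A_c\psi=B_c\psi.\tag{11}$$

Substituting (11) in (10), applying (S) and taking adjoints yields

$$F(x_1,x_1')A_c=A_cF(x_1,x_1')=\epsilon\,F(x_1,x_1').\tag{12}$$

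Likewise, $G(x_2)B_c=B_cG(x_2)=\epsilon\,G(x_2)$ if $x_2$ assigns $\epsilon$ to $c$.

By (12), a product of operators $A_c$ on one line is obtained by multiplying the signs in their defining sum. Hence the $A_c$ are self-adjoint involutions that commute along each line, with product $\mathbb 1$ on rows and $-\mathbb 1$ on columns. Within one square, we can compute $A_{33}$ from its column and from its row:

$$-A_{11}A_{12}A_{21}A_{22}=A_{33}=A_{11}A_{21}A_{12}A_{22}.$$

Thus $A_{12}A_{21}=-A_{21}A_{12}$. Permuting rows and columns shows that any two cells of a square in different rows and different columns anticommute.

For an answer $e$ on a row $r$, let

$$P_{r,e}=\tfrac14\Big(\mathbb 1+\sum_{c\in r}e_cA_c\Big).$$

These are the four joint spectral projections of the row. A cell $c$ in another row $r'$ of the same square anticommutes with a cell of $r$, so $P_{r,e}A_cP_{r,e}=0$. Therefore

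$$P_{r,e}P_{r',e'}P_{r,e}=\tfrac14P_{r,e}.\tag{13}$$

In particular, none of these projections is zero. The operators $B_c$ satisfy the same relations.

### 6) Finitely Many Measurements Allow Finitely Many Eigenvalues

We first show that $F(x_1,x_1')=0$ for $x_1\ne x_1'$. Write $F_0$ for this operator.

- If the headers differ, then $F_0=0$ by (7) and (S).
- If the headers and the lines agree, the answers differ in some cell. Then (12) gives $F_0=-F_0$.
- If the headers agree and the lines differ, the lines are distinct rows $r,r'$ of one square, with answers $e,e'$. By (12), $F_0=F_0P_{r,e}=F_0P_{r',e'}$. Then (13) gives $F_0=\frac14F_0$.

Consequently, $\Pr(X_1\ne X_1')\to0$ along the subsequence.

We return to that subsequence and let $g$ be the indicator of the label $\ell_1$. On the event $X_2\in\mathcal T_1$, the value of $f(X_1,X_2)$ determines $g(X_1)$. By (B), there is therefore a guess $\hat g$ with

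$$\Pr\big(X_2\in\mathcal T_1,\ g(X_1')\ne\hat g(V_1',O)\big)\to0 .$$

We may replace $X_1'$ by $X_1$ here. Since $V_1'$ is independent of $(X_1,O)$ given $\Gamma$, the value $\hat g(V_1',O)$ is a randomized guess of $g(X_1)$ based on $(\Gamma,O)$. The maximum a posteriori guess $\mathbf 1\{\Gamma\in\sigma(O)\}$ is at least as good. As $\Gamma$ is independent of $O$, we conclude that

$$\mathbb E\Big[\mathbf 1\{X_2\in\mathcal T_1\}\big(\mathbb E[g(X_1)|O]-p_{\sigma(O)}\big)^2\Big]\to0.$$

Apply (4) with $s=p_{\sigma(o)}$ and sum over the values $o$ with $x_2\in\mathcal T_1$. The variance term tends to 0 by (B). In the limit,

$$(F[\ell_1]-\bar p_\sigma)\,G(x_2,\sigma)\psi=0\qquad(x_2\in\mathcal T_1,\ \sigma\subseteq\mathcal G).$$

This is a linear relation of the kind preserved in step 4, so it also holds for the compressed operators. With the nonzero polynomial $\chi(z)=\prod_{\sigma\subseteq\mathcal G}(z-\bar p_\sigma)$, we obtain

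$$\chi(F[\ell_1])\,G[\mathcal T_1]\psi=0.\tag{14}$$

### 7) The Channel Forces Infinitely Many Eigenvalues

Let $w$ be a real polynomial in non-commuting variables, one for each cell. Repeated use of (11) gives $w(A)\psi=w(B)^*\psi$. This implies a transfer rule.

- **(T)** Let $D$ be a polynomial in the operators of transmitter 1. If $D\,G[\mathcal T_t]\psi=0$ and $G[\mathcal T_t]w(B)=\alpha\,w(B)$ with $\alpha>0$, then $D\,w(A)=0$.

Indeed,

$$\alpha D\,w(A)\psi=\alpha D\,w(B)^*\psi=w(B)^*D\,G[\mathcal T_t]\psi=0,$$

and (S) applies. The rule also holds with the transmitters exchanged.

We now construct real polynomials $w_t$, $t\ge0$, such that $w_t(A)\ne0$ and

$$
\begin{aligned}
F[\ell_t]w_t(A)&=F[\mathcal T_t]w_t(A)=\alpha_tw_t(A),\\
G[\ell_t]w_t(B)&=G[\mathcal T_t]w_t(B)=\alpha_tw_t(B),
\end{aligned}\tag{15}
$$

where $\alpha_t=2^{-t}/20$ as before.

Let $r_t$ be the row in the label $\ell_t$, and regard each $P_{r,e}$ as a polynomial in the cell variables. By (12), $F[\ell_t]$ commutes with every $P_{r_t,e}$. For odd $t$ we have $F[\mathcal T_t]=F[\ell_t]$. For even $t$ we have $F[\mathcal T_t]=F[\ell_t]P_{r_t,+}$, where $+$ denotes the answer $(+,+,+)$. The same holds for $G$.

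Since $F[\ell_0]=G[\ell_0]=\frac1{20}\mathbb 1$, we can take $w_0=P_{r_0,+}$. Given $w_t$, relation (9) and rule (T) give $F[f_t]w_t(A)=0$ and $G[f_t]w_t(B)=0$. By the definition of $f_t$, this means

$$F[\ell_{t+1}]w_t(A)=\alpha_{t+1}w_t(A),\qquad G[\ell_{t+1}]w_t(B)=\alpha_{t+1}w_t(B).$$

- If $t$ is even, choose an answer $e$ with $P_{r_{t+1},e}\,w_t(A)\ne0$. One exists because the four projections sum to $\mathbb 1$. Put $w_{t+1}=P_{r_{t+1},e}\,w_t$.
- If $t$ is odd, put $w_{t+1}=P_{r_{t+1},+}\,w_t$. Here $w_t=P_{r_t,e}\,w_{t-1}$ for some $e$, and $r_t,r_{t+1}$ are rows 1 and 3 of the same square. By (13), $P_{r_t,e}\,w_{t+1}(A)=\frac14w_t(A)$, so $w_{t+1}(A)\ne0$.

In both cases (15) holds for $t+1$.

For $t\equiv1\pmod4$, we have $\ell_t=\ell_1$ and $\mathcal T_t=\mathcal T_1$. Applying (T) to (14) gives

$$0=\chi(F[\ell_1])\,w_t(A)=\chi(\alpha_t)\,w_t(A).$$

Thus $\chi$ has the infinitely many roots $\alpha_1,\alpha_5,\alpha_9,\dots$ This contradiction proves the first claim.

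### 8) Codes

In a $(b,N)$-code, the output blocks are independent given the messages and the seed. Fano's inequality and the chain rule therefore bound $R_k$, up to a vanishing term, by the average of $J_k$ over blocks and seeds. Hence $R_1+R_2\le2C-\delta(b,N)$. ∎

## VIII. Proof of Theorem 4 (Cardinality)

*1) No Exact Bound.* By symmetry, assume $|\mathcal U_2|\le N$. Fix a value of $V_0$ and put $\tilde V_k=(U_k,V_k)$. As $\tilde V_1$ and $\tilde V_2$ are independent, the sum of the first two bounds in (1) is at most

$$I(\tilde V_1;Y_1|U_2)+I(\tilde V_2;Y_2|\tilde V_1).\tag{16}$$

Keep the state, the POVMs and the distribution of $\tilde V_2$ fixed. Then (16) is $H(Y_1|U_2)$ plus a linear function of $p_{\tilde V_1}$. Fixing the distribution of $(U_2,Y_1)$ imposes at most $N|\mathcal Y_1|$ linear equations on $p_{\tilde V_1}$, and these imply normalization. On the resulting polytope, (16) is linear. It is maximized at a vertex, which has at most $N|\mathcal Y_1|$ nonzero entries.

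At that vertex, transmitter 1 uses at most $N|\mathcal Y_1|$ measurements. Independence gives $I(\tilde V_1;Y_1|U_2)\le I(\tilde V_1;Y_1|\tilde V_2)$, so Theorem 3 bounds (16) by $2C-\delta(1,N|\mathcal Y_1|)$. Averaging over $V_0$ and comparing with Theorem 2 proves (a).

*2) Approximate Bound.* We use random sampling in the manner of Maurey's empirical method [18]. Given $V_0$, draw a table independently for each transmitter. It consists of i.i.d. symbols $u_k^{(i)}\sim p_{U_k|V_0}$ and conditionally independent symbols $v_k^{(i,j)}\sim p_{V_k|V_0,U_k}(\cdot|V_0,u_k^{(i)})$, for $i,j\in\mathbb Z_N$.

Let $V_0'$ consist of $V_0$ and both tables. Let $U_1',V_1',U_2',V_2'$ be independent and uniform on $\mathbb Z_N$. On indices $(i,j)$, transmitter $k$ applies the original POVM for $(V_0,u_k^{(i)},v_k^{(i,j)})$. The selected table entries, $V_0$ and the outputs have their original joint distribution.

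Every mutual information in (1) is a difference of two entropies of the form $H(Y|V_0,T)$. Here $Y$ is one of the outputs, and $T$ contains, for each $k$, either nothing, or $U_k$, or $(U_k,V_k)$. Let $T'$ be the corresponding indices. We claim that

$$H(Y|V_0,T)-\eta\le H(Y|V_0',T')\le H(Y|V_0,T).\tag{17}$$

Condition on $V_0$, on $T'$ and on the selected entries $T$. Put $P=P_{Y|V_0,T}$. Let $\hat P=P_{Y|V_0',T'}$, which is random through the remaining table entries and is an average over the indices not in $T'$.

Fix a choice of those indices. For each transmitter that has an index outside $T'$, add a common shift $d\in\mathbb Z_N$ to the first such index. The $N$ resulting output distributions are i.i.d. with mean $P$. Thus $\hat P$ is an average of means of $N$ such variables. Convexity gives

$$\mathbb E\hat P=P,\qquad\operatorname{Var}\hat P(y)\le P(y)(1-P(y))/N.$$

It follows that

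$$0\le H(P)-\mathbb EH(\hat P)=\mathbb ED(\hat P\|P)\le\log\Big(1+\sum_{y:P(y)>0}\frac{\operatorname{Var}\hat P(y)}{P(y)}\Big)\le\eta,$$

which proves (17). Each mutual information in (1) therefore decreases by at most $\eta$. In each inequality, the number of terms on the right equals the sum of the coefficients on the left. This proves (b). ∎

## IX. Conclusion and Discussion

Finite channel alphabets do not limit the number of measurements that entangled transmitters need. On the channel $P^\star$, the inner bound of [4] is tight after closure. At any fixed block length, however, the sum capacity can be approached only if both transmitters have more and more measurements. The circular dependence observed in [4] is therefore a real obstruction, even under very strong interference. Theorem 4(b) provides an approximate bound in its place, with an error that does not depend on the entanglement dimension.

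Two questions remain. The first is the true size of $\delta(1,N)$: we know that it is positive and at most exponentially small in $N$, while the general guarantee of Theorem 4(b) is only polynomial. The second is whether a fixed finite list of measurements can reach the capacity of $P^\star$ when the transmitters process the outcomes adaptively over unboundedly many channel uses. Theorem 3 does not cover such encoders.

## References

[1] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 052329, 2017.

[2] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nat. Commun.*, vol. 11, 1497, 2020.

[3] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," *IEEE Trans. Inf. Theory*, 2025; arXiv:2303.10456.

[4] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067, 2024.

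[5] L. Mančinska and T. Vidick, "Unbounded entanglement in nonlocal games," arXiv:1402.4145, 2014.

[6] A. Coladangelo and J. Stark, "An inherently infinite-dimensional quantum correlation," *Nat. Commun.*, vol. 11, 3335, 2020.

[7] L. Tendick, "Quantum correlations cannot be reproduced with a finite number of measurements in any no-signaling theory," arXiv:2408.08347, 2024.

[8] S. Beigi and A. Gohari, "On dimension bounds for auxiliary quantum systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 368–387, 2014.

[9] R. G. Ahmed and G. Smith, "No cardinality bound for squashed entanglement," arXiv:2609.14031, 2026.

[10] "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[11] L. Guerini, J. Bavaresco, M. Terra Cunha, and A. Acín, "Operational framework for quantum measurement simulability," *J. Math. Phys.*, vol. 58, 092102, 2017.

[12] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, no. 5, pp. 710–711, 1987.

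[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Phys. Rev. Lett.*, vol. 65, pp. 3373–3376, 1990.

[15] A. Peres, "Incompatible results of quantum measurements," *Phys. Lett. A*, vol. 151, pp. 107–108, 1990.

[16] T. Fritz, "Tsirelson's problem and Kirchberg's conjecture," *Rev. Math. Phys.*, vol. 24, 1250012, 2012.

[17] R. Cleve, L. Liu, and W. Slofstra, "Perfect commuting-operator strategies for linear system games," *J. Math. Phys.*, vol. 58, 012202, 2017.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
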